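# The Price of Tracking the Median Online: An Exact Rate for Convex Lipschitz Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Under symmetric $\alpha$-stable noise, SGD with the median of three gradient samples minimizes convex Lipschitz losses at rate $1/\sqrt T$. Schaipp et al. (2025) proved this. They also proposed to track the median *across iterations* with one sample per step, and left the analysis of these online methods open.

We show that the rate does not carry over. For every $\alpha\in(1,2)$, the best worst-case error attainable by tuning any of their four trackers (vectorwise clipping, componentwise clipping, Huber and momentum) is $\Theta(T^{-\alpha/(\alpha+2)})$. The lower bound holds in dimension two, and for the two median trackers it holds with i.i.d. noise. The upper bound allows any fixed dimension and state-dependent noise. With a fixed threshold the median trackers can even move uphill forever, for all nonincreasing, nonsummable step sizes.

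## 1 Introduction

Consider the problem
$$\min_{w\in\mathbb R^d}\ \ell(w),$$
where $\ell$ is convex and Lipschitz. At iteration $t$ we observe $g_t=\nabla\ell(w_t)+\xi_t$. Here $\nabla\ell$ is a fixed choice of subgradient, and the noise $\xi_t$ has tail index $\alpha\in(1,2)$. If only an $\alpha$-th moment of the noise is bounded, the optimal error is of order $T^{-(\alpha-1)/\alpha}$ (Nemirovsky & Yudin, 1983; see Liu, 2025, for refinements). Symmetric noise allows faster rates (Puchkin et al., 2024).

**Sample median and online median.** Schaipp et al. (2025, Section 5) consider symmetric, state-dependent $\alpha$-stable noise. They prove that stepping along the componentwise median of three samples gives expected error $\mathcal O(T^{-1/2})$ for a weighted average of the iterates. Their online methods replace this median by one stochastic proximal point (SPP) step on an estimation problem. All four can be written as
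$$m_{t+1}=m_t+\gamma\,\mathrm{clip}_\tau(g_t-m_t),\qquad w_{t+1}=w_t-\eta_t m_{t+1}. \tag{1}$$

**Motivation.** Schaipp et al. hope that the online methods inherit the performance of the sample median, and their synthetic experiments support this. On smooth losses with symmetric noise, single-sample clipping is indeed known to match the light-tailed rate (Armacki et al., 2025). We ask how much of the convex Lipschitz guarantee survives for (1).

**Contributions.** We first construct a planar loss on which the online median methods diverge under i.i.d. symmetric noise (Theorem 3.1). We then prove a lower bound for every constant choice of the parameters (Theorem 4.1) and a matching upper bound (Theorem 4.2).

| Method, optimally tuned | Samples per step | Worst-case error |
|---|---|---|
| Momentum | 1 | $\Omega(T^{-(\alpha-1)/\alpha})$ |
| Huber | 1 | $\Omega(T^{-\alpha/(\alpha+2)})$ |
| VClip, CClip | 1 | $\Theta(T^{-\alpha/(\alpha+2)})$ |
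| Sample median (Schaipp et al., 2025) | 3 | $\mathcal O(T^{-1/2})$ |

**Notation.** We write $\|\cdot\|$ for the Euclidean norm, $z^{(i)}$ for coordinates and $e_i$ for basis vectors. We set $\mathbf 1=(1,1)$ and $x_\pm=\max\{\pm x,0\}$, and $\mathbb I$ denotes an indicator. The symbols $\mathbb E_t$ and $\mathbb P_t$ condition on everything before $\xi_t$ is drawn.

## 2 Preliminaries

### 2.1 Heavy-tailed Noise

Fix $\alpha\in(1,2)$ and let $\zeta$ be standard symmetric $\alpha$-stable. Its density $f$ is even, positive, Lipschitz and maximal at $0$, with $f(z)\sim c_\alpha|z|^{-1-\alpha}$ at infinity (Nolan, 2020). The upper bound uses only symmetry and a tail bound.

**Assumption 2.1.** The loss is convex, $G$-Lipschitz and has a minimizer $w_*$. Given the past, $\xi_t$ is symmetric and $\mathbb P_t(\|\xi_t\|>s)\le(\sigma/s)^\alpha$ for all $s>0$.

The lower bounds use a much smaller class, contained in the noise model of Schaipp et al.

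**Definition 2.2.** A *planar instance* has a convex, piecewise linear, $1$-Lipschitz loss on $\mathbb R^2$ with a minimizer of norm at most $1$, and starts at $w_0=0$. Its noise is $\Sigma(w_t)$ times a fresh vector of independent copies of $\zeta$, where $\|\Sigma(w)\|_F\le1$. The instance is *i.i.d.* if $\Sigma$ is constant.

Planar instances satisfy Assumption 2.1 with $G=1$ and $\sigma$ depending only on $\alpha$.

### 2.2 Online Gradient Estimators

In (1) we take $m_0=0$, $\gamma\in(0,1]$ and $\tau\in(0,\infty]$. The map $\mathrm{clip}_\tau$ is the Euclidean projection onto $\{z:|z|\le\tau\}$. Here $|\cdot|$ is the $\ell_2$-norm (vectorwise clipping) or the $\ell_\infty$-norm (componentwise clipping).

- The case $\gamma=1$ gives the median trackers VClip and CClip. VClip is the single-node form of Clip21 (Khirirat et al., 2023) and of centered clipping (Karimireddy et al., 2021).
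- The Huber method with SPP step $s$ and parameter $\mu$ has $\gamma=s/(1+s)$ and $\tau=\mu(1+s)$.
- The case $\tau=\infty$ is heavy-ball momentum.

## 3 Divergence of Online Median Estimation

### 3.1 Warmup: The Step After an Outlier

This subsection is informal. Take $\gamma=1$, a large $\tau$, and $\ell(w)=\max\{9y,-y\}$ with $y=w^{(1)}+w^{(2)}$. Put noise on the first coordinate only, and ignore it unless its size exceeds $\tau$. Such an outlier has probability $q\asymp\tau^{-\alpha}$.

An outlier moves $m^{(1)}$ from its current value $\mu$ to $\mu\pm\tau$. These two errors cancel on average. However, the outlier also throws the iterate to one side of the kink, where the slope is $9$ or $-1$ according to its sign. The next step spends its whole budget $\tau$ returning to $\mu$, so it misses that slope by $\mu-9$ or by $\mu+1$.

These second errors do not cancel. Since $\mu$ averages to about zero, the first coordinate has a bias near $-4q$. The iterate therefore drifts along the kink, even against a small slope.

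### 3.2 Uphill Drift at Every Threshold

**Theorem 3.1.** *Let $\gamma=1$ and $\tau<\infty$. There are an i.i.d. planar instance and constants $c,C>0$, depending only on $(\alpha,\tau)$, with the following property. For either clipping, all nonincreasing step sizes $\eta_t>0$ and all $t$,*
$$\mathbb E\,\ell(w_t)\ \ge\ \ell(w_0)+c\sum_{s<t}\eta_s-C(\eta_0-\eta_t).$$

**Connection to clipping bias.** Koloskova et al. (2023) prove an error floor for clipped SGD, and Islamov et al. (2025a) do so for an idealized stochastic Clip21. Both rely on asymmetric noise. Here the noise is symmetric, and the bias comes from the correlation between the estimator's memory and the position of the iterate. The general idea of rectifying symmetric noise into a drift is familiar from ratchet models (Büttiker, 1987).

**Connection to nonsmooth counterexamples.** Sign descent (Karimireddy et al., 2019), EF21 with Top-1 compression (Islamov et al., 2025b) and Muon (Parshakova et al., 2026) all fail on nonsmooth convex losses without noise. No such example exists for VClip or CClip once $\tau\ge2G$, because without noise they are exactly subgradient descent.

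## 4 Theory for the Tuned Online Methods

Theorem 3.1 leaves room for tuning to the horizon. One could increase $\tau$, send it to zero so that $m_t$ averages over many steps, or add momentum through $\gamma$. The next result covers all of these.

**Theorem 4.1.** *There is $c=c(\alpha)>0$ with the following property. Fix $T\ge1$, either clipping, any $\gamma$ and $\tau$, a constant step size $\eta>0$, and any deterministic convex combination $\bar w_T$ of $w_0,\dots,w_T$. Then some planar instance satisfies*
$$\mathbb E\,\ell(\bar w_T)-\inf\ell\ \ge\ c\max\Big\{\min\{1,\tau^{-\alpha}\},\ \frac{\min\{\tau,T^{1/\alpha}\}^{1-\alpha/2}}{\sqrt T}\Big\}\ \ge\ c\,T^{-\frac{\alpha}{\alpha+2}}. \tag{2}$$
*If $\gamma=1$, the instance can be taken i.i.d.*

**Theorem 4.2.** *Let Assumption 2.1 hold. Run VClip or CClip with $\tau=T^{1/(\alpha+2)}$ and $\eta=\tau^{-2}$. Then*
$$\frac1T\sum_{t<T}\mathbb E\,\ell(w_t)-\inf\ell\ \le\ C\,T^{-\frac{\alpha}{\alpha+2}},$$
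*where $C$ depends only on $\alpha,G,\sigma,d$ and a bound on $\|w_0-w_*\|$.*

Jensen's inequality transfers this bound to the uniform average, which gives the exact rate.

**Corollary 4.3.** *The worst-case error of (1) over planar instances, minimized over the choices in Theorem 4.1, is $\Theta(T^{-\alpha/(\alpha+2)})$. The same holds for each of VClip and CClip over i.i.d. planar instances.*

Thus accuracy $\varepsilon$ costs of order $\varepsilon^{-1-2/\alpha}$ samples online, against $\varepsilon^{-2}$ for the sample median. For $\alpha=1.1$, the value in the least-squares experiments of Schaipp et al., the exponents are about $2.82$ and $2$. Bound (2) also shows that every rate-optimal threshold has order $T^{1/(\alpha+2)}$.

## 5 Conclusion

On convex Lipschitz losses, tracking the median is polynomially better than momentum and polynomially worse than taking the median of three samples. Huber's extra parameter does not improve the worst-case exponent. Theorem 4.1 concerns the family (1) with constant parameters. It makes no claim about smooth losses, adaptive thresholds or other estimation losses.

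## Appendix A: Missing Proofs for Sections 3 and 4

### A.1 On the Size of the Estimator

Let $R=\mathrm{Id}-\mathrm{clip}_\tau$. Both $R$ and $\mathrm{clip}_\tau$ are odd and $1$-Lipschitz for $|\cdot|$, and $|R(z)|=(|z|-\tau)_+$. Put
$$u_t=\nabla\ell(w_t),\quad v_t=u_t-m_t,\quad M_t=|m_t|,\quad r_t=R(v_t+\xi_t)-R(\xi_t),\quad b_t=\mathbb E_tr_t.$$
Then $m_{t+1}=(1-\gamma)m_t+\gamma\hat g_t$, where
$$\hat g_t:=m_t+\mathrm{clip}_\tau(g_t-m_t)=u_t+\mathrm{clip}_\tau(\xi_t)-r_t,\qquad \mathbb E_t\hat g_t=u_t-b_t. \tag{3}$$
So $m_t$ is a deterministic convex combination of $0,\hat g_0,\dots,\hat g_{t-1}$. For convex $\varphi\ge0$ with $\varphi(0)=0$, this gives
$$\mathbb E\varphi(m_t)\le\sup_s\mathbb E\varphi(\hat g_s). \tag{4}$$
Call step $t$ *calm* if $|\xi_t|\le\tau/8$.

**Lemma A.1.** *Let Assumption 2.1 hold with $\sigma\le G$, and set $p=(\sigma/\tau)^\alpha$. There is $C=C(\alpha,G)$ such that, once $\tau<\infty$ is large in terms of $(\alpha,G,\sigma)$, the following hold for all $\gamma$, all step sizes and all $t$:*

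*(a) $\mathbb P(M_t>(2k+1)\tau)\le(Cp)^{k+1}$ for integers $k\ge0$;*

*(b) $\mathbb E(M_t-G)_+\le C\sigma$ and $\mathbb EM_t^2\le Cp\tau^2$;*

*(c) $\mathbb E\big[|R(v_{t+1})|\,\mathbb I\{t\text{ calm}\}\big]\le C\sigma p$;*

*(d) $\mathbb E|r_t|\le Cp$.*

*Proof.* Take $\tau$ so large that $G\le\tau/16$, $p\tau^2\ge1$ and $\bar p:=64p\le1/32$. Then $p\tau\le\sigma$, and a step fails to be calm with conditional probability at most $\bar p$. Writing $\hat g_t=R(m_t)+\mathrm{clip}_\tau(g_t-m_t)-\mathrm{clip}_\tau(-m_t)$ gives
$$|\hat g_t|\le\min\{|g_t|,2\tau\}+(M_t-\tau)_+. \tag{5}$$
On a calm step $|g_t|\le\tau/4$, so $|\hat g_t|\le\max\{\tau/2,M_t\}-\tau/4$. Hence
$$M_{t+1}\le\max\{\tau/2,\,M_t-\gamma\tau/4\}\ \text{ on calm steps},\qquad M_{t+1}\le M_t+\gamma\tau\ \text{ always}. \tag{6}$$

(a) Fix a horizon $n$ and let $\pi(s)=\max_{t\le n}\mathbb P(M_t>s)$. This function is nonincreasing and vanishes for $s\ge n\tau$. By (6), for $s\ge\tau/2$,
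$$\pi(s)\le(1-\bar p)\,\pi(s+\gamma\tau/4)+\bar p\,\pi(s-\gamma\tau).$$
Integrating over $[a,\infty)$ with $a\ge\tau/2$ yields
$$(1-\bar p)\int_a^{a+\gamma\tau/4}\pi\ \le\ \bar p\int_{a-\gamma\tau}^a\pi.$$
The left side is at least $\frac{\gamma\tau}{16}\pi(a+\gamma\tau/8)$, and the right side is at most $\bar p\gamma\tau\,\pi(a-\gamma\tau)$. Thus
$$\pi(s)\le16\bar p\,\pi(s-9\gamma\tau/8)\qquad\text{for }s\ge5\tau/8. \tag{7}$$
Iterating (7) proves (a).

(b) By (a), $\mathbb E(M_t-\tau)_+^j\le Cp\tau^j$ for $j=1,2$. The tail bound gives $\mathbb E_t|\xi_t|\le C\sigma$ and $\mathbb E\min\{|\xi_t|,2\tau\}^2\le Cp\tau^2$. Now apply (5) and (4).

(c) Let $s_0=15\tau/16+\gamma\tau/4$. On a calm step, (6) gives $|R(v_{t+1})|\le(M_t-s_0)_+$. By (7), (b) and Chebyshev's inequality,
$$\mathbb E(M_t-s_0)_+\le\int_{s_0}^\infty\pi\le16\bar p\int_{\tau/16}^\infty\pi\le Cp^2\tau\le C\sigma p.$$

(d) We always have $|R(v_{t+1})|\le G+M_t$. Together with (b), (c) and $R(v_0)=0$, this gives $\mathbb E|R(v_t)|\le Cp$ for all $t$.

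Also $|r_t|\le|v_t|$ always. On a calm step $r_t=R(v_t+\xi_t)$, which vanishes if $M_t\le\tau/2$ and has norm at most $|R(v_t)|+|\xi_t|$ otherwise. Therefore
$$\mathbb E_t|r_t|\le\bar p\,|v_t|+|R(v_t)|+C\,\mathbb I\{M_t>\tau/2\}. \tag{8}$$
Taking expectations and using (b) proves (d). ∎

### A.2 Rates for VClip and CClip: Proof of Theorem 4.2

Enlarge $G$ so that $\sigma\le G$. We may assume $T$ is large, since $\|w_t-w_0\|\le\sqrt d\,\eta\tau T^2$ handles bounded $T$.

The difficulty is that $b_t$ is correlated with $D_t=\|w_t-w_*\|$. Define
$$\phi(M)=\tau(\mathrm e^{M/\tau-1}-1)_+\ge(M-\tau)_+,\qquad W_t=\phi(M_t)+4\bar pM_t+\mathbb I\{M_t>\tau/2\}.$$
By (8), $|b_t|\le C(p+W_t)$. From (5) and (6) with $\gamma=1$ we obtain:

- On calm steps, $\phi(M_{t+1})\le\mathrm e^{-1/4}\phi(M_t)$ and $\mathbb I\{M_{t+1}>\tau/2\}\le4\phi(M_t)/\tau$.
- On all steps, $\phi(M_{t+1})\le\phi(M_t+\tau)\le\mathrm e\,\phi(M_t)+2M_t$.
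- $\mathbb E_tM_{t+1}\le C+\phi(M_t)$.

For large $\tau$ it follows that
$$\mathbb E_tW_{t+1}\le\big(\mathrm e^{-1/4}+7\bar p+4/\tau\big)\phi(M_t)+2\bar pM_t+Cp\le\tfrac45W_t+Cp.$$
Summing Lemma A.1(a) over $k$ gives $\mathbb E[\phi(M_t)M_t]\le Cp\tau^2$. With part (b), we get $\mathbb E[W_tM_t]\le Cp\tau^2$.

Let $\bar D^2=\max_{t\le T}\mathbb ED_t^2$, which is finite. Since $D_{t+1}\le D_t+\sqrt d\,\eta M_{t+1}$ and $\eta\tau^2=1$,
$$\mathbb E[W_{t+1}D_{t+1}]\le\tfrac45\mathbb E[W_tD_t]+Cp(1+\bar D).$$
As $W_0=0$, we conclude $\mathbb E[|b_t|D_t]\le Cp(1+\bar D)$. Expanding $D_{t+1}^2$ and using (3), convexity and Lemma A.1(b),
$$\mathbb ED_{t+1}^2+2\eta\,\mathbb E[\ell(w_t)-\inf\ell]\le\mathbb ED_t^2+C\eta p(1+\bar D).$$
Now $\eta pT=\sigma^\alpha$. Summing first gives $\bar D^2\le D_0^2+C(1+\bar D)$, so $\bar D\le C$. The same sum then bounds the average error by $C/(\eta T)=CT^{-\alpha/(\alpha+2)}$. ∎

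### A.3 The Bias to First Order

In Sections A.3–A.5 we take $d=2$, $G=14$ and $\xi_t=\sigma\zeta_te_{i_t}$, where $i_t\in\{1,2\}$ is determined by $w_t$. Constants in $\mathcal O(\cdot)$ depend only on $\alpha$. We first choose $\sigma$ small in terms of $\alpha$, and then require $\tau\ge\tau_1(\alpha,\sigma)$. Set
$$q=\mathbb P(\sigma|\zeta|>\tau),\qquad q'=\begin{cases}\mathbb E(1-\tau/|\sigma\zeta|)_+&\text{(vectorwise)},\\0&\text{(componentwise)}.\end{cases}$$
Since $q\asymp(\sigma/\tau)^\alpha$, Lemma A.1 holds with $q$ in place of $p$. The quantities $q$, $q\tau$ and $1/\tau$ are all $\mathcal O(\sigma)$. In the vectorwise case, as $\tau\to\infty$,
$$q'/q\to\int_1^\infty(1-1/s)\,\alpha s^{-\alpha-1}\,ds=\frac1{\alpha+1}<\frac12. \tag{9}$$

Let $K_t$ be the conditional mean of the Jacobian of $R$ at $\xi_t$. It is diagonal, with entry $q$ in position $i_t$ and $q'$ in the other position. With $\nu_t=-\xi_t/|\xi_t|$, define $J_0=0$ and
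$$J_{t+1}=\mathbb I\{|\xi_t|>\tau\}\,\big(\langle\nu_t,u_{t+1}-m_t\rangle-(1-\gamma)\tau\big)_+\,\nu_t.$$
This term captures the step after an outlier.

**Lemma A.2.** $\ \mathbb Eb_t=\mathbb E[K_tv_t]+\mathbb EJ_t+\mathcal O(\sigma q)$.

*Proof.* **Step 1: $\mathbb E|b_t-K_tv_t-R(v_t)|=\mathcal O(\sigma q)$.** Suppose $|v_t|\le\tau/2$, so that $R(v_t)=0$. Consider the segment from $\xi_t$ to $\xi_t+v_t$. On it, $R$ vanishes if $|\xi_t|<\tau-|v_t|$, and has second derivative $\mathcal O(1/\tau)$ if $|\xi_t|>\tau+|v_t|$. The remaining event has conditional probability $\mathcal O(q|v_t|/\tau)$, and there the Taylor remainder is at most $2|v_t|$. Thus $|b_t-K_tv_t|=\mathcal O(q|v_t|^2/\tau)$.

If $|v_t|>\tau/2$, then $b_t=\mathbb E_tR(v_t+\xi_t)=R(v_t)+\mathcal O(\sigma)$ and $|K_tv_t|\le q|v_t|$. In both cases the error is $\mathcal O(\sigma|v_t|^2/\tau^2)$, and Lemma A.1(b) finishes the step.

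**Step 2: $\mathbb E|R(v_{t+1})-J_{t+1}|=\mathcal O(\sigma q)$.** Calm steps are covered by Lemma A.1(c). Both vectors have norm at most $G+M_t$, so non-calm steps with $M_t>2G$ contribute $\mathcal O(q)\,\mathbb E(M_t-G)_+=\mathcal O(\sigma q)$.

Now let $M_t\le2G$. If $|\xi_t|\le\tau-6G$, both vectors vanish. The event $\big||\xi_t|-\tau\big|<6G$ contributes $\mathcal O(q/\tau)$.

Finally let $|\xi_t|\ge\tau+6G$, and write $\mathrm{clip}_\tau(v_t+\xi_t)=-\tau\nu_t+z$ with $|z|\le3G$. The product $\langle\nu_t,z\rangle$ equals $\|z\|^2/(2\tau)$ for vectorwise clipping and $0$ for componentwise clipping. We have $v_{t+1}=\gamma\tau\nu_t+z'$, where $z'=u_{t+1}-m_t-\gamma z$ and $|z'|\le6G$.

If $\gamma\tau\le\tau-6G$, both vectors again vanish. Otherwise
$$|v_{t+1}|=\gamma\tau+\langle\nu_t,u_{t+1}-m_t\rangle+\mathcal O(1/\tau),$$
and $R(v_{t+1})$, which has norm $\mathcal O(1)$, points in the direction $\nu_t+\mathcal O(1/\tau)$. So $R(v_{t+1})=J_{t+1}+\mathcal O(1/\tau)$, on an event of probability at most $q$. ∎

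### A.4 Large Thresholds with I.I.D. Noise: Proof of Theorem 3.1

Let $\gamma=1$, $i_t=1$, $h=(1,-1)$ and $\bar h=h-qe_1$. Take
$$\ell(w)=\max\{9y,-y\}+\sigma q\,|1+\langle\bar h,w\rangle|,\qquad y=\langle\mathbf 1,w\rangle,$$
with slope $9$ selected at $y=0$. The minimum is $0$, attained at $(-1,1)/(2-q)$. We have $u_t=k_t\mathbf 1+\mathcal O(\sigma q)$, where $k_t=9$ if $y_t\ge0$ and $k_t=-1$ otherwise.

**The linear term.** Put $\mu_t=\mathbb Em_t^{(1)}$. By (3) and Lemma A.1(d),
$$\mathbb Em_{t+1}=(\mathbb Ek_t)\mathbf 1+\mathcal O(q),\qquad \mathbb E|m_{t+1}-k_t\mathbf 1|=\mathcal O(\sigma).$$
Hence $\mu_0=0$, $\mu_1=9+\mathcal O(q)$ and $\mathbb E(1+m_t^{(1)})_-=\mathcal O(\sigma)$. Moreover $\mathbb Ev_t=(\mu_{t+1}-\mu_t)\mathbf 1+\mathcal O(q)$, so
$$\mathbb E\langle h,K_tv_t\rangle=(q-q')(\mu_{t+1}-\mu_t)+\mathcal O(\sigma q).$$

**The term after an outlier.** Let $A_t=\{y_t<-\eta_t\tau/2\}$. If $\sigma\zeta_t<-\tau$ and $M_t\le2G$, then $\langle\mathbf 1,m_{t+1}\rangle=-\tau+\mathcal O(1)$. In that case $k_{t+1}=9$ unless $A_t$ occurs. In every case $k_{t+1}\ge-1$. Each sign of outlier has conditional probability $q/2$, and $\mathbb P(M_t>2G)=\mathcal O(\sigma)$. Therefore
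$$\begin{aligned}\mathbb E\langle h,J_{t+1}\rangle&\ge\tfrac q2\big(9-10\,\mathbb P(A_t)-\mu_t\big)-\tfrac q2\,\mathbb E(1+m^{(1)}_t)_+-\mathcal O(\sigma q)\\&\ge q\big(4-\mu_t-5\,\mathbb P(A_t)\big)-\mathcal O(\sigma q).\end{aligned}$$

Set $\Delta_t=-\mathbb E\langle\bar h,m_{t+1}\rangle=\mathbb E\langle h,b_t\rangle+q\mu_{t+1}+\mathcal O(\sigma q)$. Lemma A.2 and telescoping give, for $t\ge1$,
$$\sum_{s<t}\big(\Delta_s+5q\,\mathbb P(A_s)\big)\ge4q(t-1)+(2q-q')\mu_t+q\mu_{t-1}-\mathcal O(\sigma qt)\ge\frac{qt}3. \tag{10}$$
The last inequality holds for small $\sigma$. For $t=1$ it uses $\mu_1=9+\mathcal O(q)$. For $t\ge2$ it uses $\mu_s\ge-1-\mathcal O(\sigma)$ and $4t-7\ge t/2$.

**The events $A_t$ are rare.** Define
$$\Lambda_\rho(y)=\int_0^{y_-}\min\{1,s/\rho\}\,ds,\qquad \rho_t=\eta_t\tau/2.$$
The derivative of $\Lambda_\rho$ is $1/\rho$-Lipschitz, and $\Lambda_{\rho'}\le\Lambda_\rho+(\rho-\rho')/2$ for $\rho'\le\rho$. When $y_t<0$ we have $\langle\mathbf 1,u_t\rangle\le-1$. So (3) and Lemma A.1(b,d) give
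$$\mathbb E\Lambda_{\rho_t}(y_{t+1})\le\mathbb E\Lambda_{\rho_t}(y_t)-\eta_t\mathbb P(A_t)+\eta_t\,\mathcal O(q+q\tau).$$
Summing, we find $\sum_{s<t}\eta_s\mathbb P(A_s)\le\mathcal O(\sigma)\sum_{s<t}\eta_s+\tau(\eta_0-\eta_t)/4$.

Since $\eta_s$ is nonincreasing, summation by parts in (10) yields
$$\mathbb E\langle\bar h,w_t\rangle=\sum_{s<t}\eta_s\Delta_s\ge\frac q4\sum_{s<t}\eta_s-2q\tau(\eta_0-\eta_t). \tag{11}$$
Finally, $\ell(w)\ge\sigma q(1+\langle\bar h,w\rangle)$ and $\ell(0)=\sigma q$. This proves the claimed inequality for $\tau\ge\tau_1$.

**Rescaling.** Running (1) on $(\kappa\ell,\kappa\xi)$ with parameters $(\tau,\eta_t)$ gives the same iterates as running it on $(\ell,\xi)$ with $(\tau/\kappa,\kappa\eta_t)$. For arbitrary $\tau$, choose $\kappa=\min\{1/14,\tau/\tau_1\}$ and build the instance above for the threshold $\tau/\kappa$. The rescaled instance is planar. ∎

### A.5 Large Thresholds with Momentum

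From now on the step size is constant. Let $H$ be convex and minimized at $w_0$, and let $z_s\in\partial H(w_s)$. Since $H(w_{s-1})\ge H(w_s)+\eta\langle z_s,m_s\rangle$ and $m_0=0$,
$$\sum_{s\le t}\langle z_s,m_s\rangle\le0\qquad\text{for all }t. \tag{12}$$

**Lemma A.3.** *Let $\ell(w)=|y|+\sigma q|1+\langle h,w\rangle|$, with $y$ and $h$ as above. Let $(\chi_t,i_t)=(1,1)$ if $y_t\ge0$ and $(-1,2)$ otherwise, and select $\chi_t$ as the slope of $|y|$. Then $\mathbb E\ell(\bar w_T)-\inf\ell\ge\sigma q$ for all $\gamma$ and $\eta$.*

*Proof.* The minimum is $0$, attained at $-h/2$. Put $\mu_t=\chi_t\langle\mathbf 1,m_t\rangle/2$. By (12) with $H=|y|$, all partial sums of $\mu_t$ are nonpositive.

Apply (3) and (4) with $\varphi$ the distance to the segment $[-\mathbf 1,\mathbf 1]$. This gives $\mathbb E|m_t-\chi_t\mu_t\mathbf 1|=\mathcal O(\sigma)$ and $\mathbb E(1+\mu_t)_-=\mathcal O(\sigma)$. Since $\langle h,K_t\mathbf 1\rangle=\chi_t(q-q')$,
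$$\mathbb E\langle h,K_tv_t\rangle=(q-q')(1-\mathbb E\mu_t)+\mathcal O(\sigma q).$$
Only one sign of outlier has $\langle h,\nu_t\rangle=-1$, and for that sign $\langle\nu_t,\mathbf 1\rangle=-\chi_t$. Also $\langle\nu_t,u_{t+1}\rangle\le1+\mathcal O(\sigma q)$. Thus
$$\mathbb E\langle h,J_{t+1}\rangle\ge-\tfrac q2(1+\mathbb E\mu_t)-\mathcal O(\sigma q).$$
By (3), Lemma A.2 and (9), for small $\sigma$,
$$S_t:=-\sum_{s<t}\mathbb E\langle h,\hat g_s\rangle\ge\big(q/2-q'-\mathcal O(\sigma q)\big)t\ge0.$$
Unrolling (1) gives $\mathbb E\langle h,w_t\rangle=\eta\sum_{j=1}^t\gamma(1-\gamma)^{t-j}S_j\ge0$. The claim follows from $\ell(w)\ge\sigma q(1+\langle h,w\rangle)$. ∎

### A.6 Small Thresholds

**Lemma A.4.** *There are $\tau_0,c>0$, depending only on $\alpha$, and for each clipping an i.i.d. planar instance, such that $\mathbb E\ell(\bar w_T)-\inf\ell\ge c$ for all $\tau\le\tau_0$ and all $\gamma,\eta,T$.*

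*Proof.* By rescaling, we may use any Lipschitz constant that depends only on $\alpha$. Put $\delta=\gamma\tau$.

**Componentwise clipping.** We adapt the sign descent example of Karimireddy et al. (2019). Take no noise, $\tau\le1/2$, and
$$\ell(w)=\max\{2w^{(1)}+w^{(2)},\ -w^{(1)}-2w^{(2)},\ -1/2\},\qquad\nabla\ell(0)=(2,1).$$
In units of $(\delta\mathbf 1,\eta\delta\mathbf 1)$, the pair $(m_t,w_t)$ cycles through $(0,0),(1,-1),(0,-1),(-1,0)$. So $\bar w_T$ lies on the diagonal, where $\ell\ge0$. The minimum is $\ell(-\frac12,\frac12)=-\frac12$.

**Vectorwise clipping.** Let $\Phi(s)=\mathbb E\,\mathrm{sign}(s+\zeta)=2\int_0^sf$. Since $af(a)\to0$ as $a\to\infty$, we can fix $a>1$ and $\beta$ with
$$af(a)/\Phi(a)<\beta<f(1)/\Phi(1).$$
Then $kf(k)-\beta\Phi(k)\le-c_0<0$ for $k\in\{a,-1\}$. Let $\theta>0$ be small, $L=\log(1/\theta)$, $n=(1,\theta)$ and $\bar h=(-2\beta L\theta,1)$. Take $\xi_t=\zeta_te_1$, $\tau\le\theta^2$ and
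$$\ell(w)=\max\{ay,-y\}+\theta^2|1+\langle\bar h,w\rangle|,\qquad y=\langle n,w\rangle.$$
The minimum is $0$, attained at $(\theta,-1)/(1+2\beta L\theta^2)$, which has norm at most $1$ for small $\theta$. Let $k_t\in\{a,-1\}$ be the slope selected at $y_t$. Constants below do not depend on $\theta$.

*Step 1: mean increments.* The point $m_{t+1}$ lies on the segment from $m_t$ to $g_t$. Hence $m_t^{(2)}$ and $v_t^{(2)}$ are $\mathcal O(\theta)$ surely. Write $v_t=(v,v')$ and $z=v+\zeta_t$. Outside an event of conditional probability $\mathcal O(\tau)$, the increment of $m_t$ is $\delta(z,v')/\sqrt{z^2+v'^2}$.

The first coordinate of this unit vector differs from $\mathrm{sign}(z)$ by at most $\min\{1,v'^2/z^2\}$, whose mean is $\mathcal O(\theta)$. For the second coordinate, split the integral at $|z|=1$ and use that $f$ is even and Lipschitz:
$$v'\int\frac{f(z-v)\,dz}{\sqrt{z^2+v'^2}}=v'\big(2f(v)\log(1/|v'|)+\mathcal O(1)\big)=2Lf(v)v'+\mathcal O(\theta).$$
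Therefore
$$\begin{aligned}\mathbb E_t[m^{(1)}_{t+1}-m^{(1)}_t]&=\delta\big[\Phi(k_t-m_t^{(1)})+\mathcal O(\theta)\big],\\ \mathbb E_t[m^{(2)}_{t+1}-m^{(2)}_t]&=\delta\big[2Lf(k_t-m_t^{(1)})(\theta k_t-m_t^{(2)})+\mathcal O(\theta)\big].\end{aligned} \tag{13}$$

*Step 2: the first coordinate stays small.* Let $\mu_t=\langle n,m_t\rangle=m_t^{(1)}+\mathcal O(\theta^2)$. Apply (12) to $H=\max\{\Phi(a)y,-\Phi(1)y\}$ to get $\sum_{s<t}\Phi(k_s)\mu_s\le0$. By (13),
$$0\le\mathbb E\mu_t^2\le\sum_{s<t}\mathbb E\big[2\delta\mu_s\Phi(k_s-\mu_s)+\mathcal O(\delta\theta|\mu_s|)+2\delta^2\big].$$
Positivity of $f$ gives $\mu(\Phi(k)-\Phi(k-\mu))\ge c\mu^2/(1+|\mu|)$ for $k\in\{a,-1\}$. Let $X=\frac1t\sum_{s<t}\mathbb E|\mu_s|$. Combining these three facts with Jensen's inequality,
$$\frac{cX^2}{1+X}\le\mathcal O(\theta)X+\theta^2.$$
For small $\theta$ this forces $X=\mathcal O(\theta)$. Hence $\sum_{s<t}\mathbb E|m_s^{(1)}|=\mathcal O(\theta t)$ for every $t$.

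*Step 3: the drift points uphill.* Let $N_t=\langle\bar h,m_t\rangle/\theta=m_t^{(2)}/\theta-2\beta Lm_t^{(1)}$. By (13) and the choice of $\beta$,
$$\mathbb E_t[N_{t+1}-N_t]\le2L\delta\big[-c_0-f(k_t)N_t+\varepsilon_t\big],\qquad\varepsilon_t=C\big(1/L+L|m_t^{(1)}|\big). \tag{14}$$
Step 2 gives $\sum_{s<t}\mathbb E\varepsilon_s=\mathcal O(t/L)$.

The increments of $N_t$ have square $\mathcal O(\delta^2/\theta^2)=\mathcal O(\delta)$. Expanding $\Lambda_1(-N_t)$, with $\Lambda$ from Section A.4, we obtain
$$0\le\mathbb E\Lambda_1(-N_t)\le2L\delta\sum_{s<t}\mathbb E\big[-c_0\min\{1,(N_s)_+\}+\varepsilon_s\big]+\mathcal O(\delta t).$$
Also $(N_s)_+\le C\min\{1,(N_s)_+\}+CL|m_s^{(1)}|$, because $m_s^{(2)}/\theta$ is bounded. Thus $\sum_{s<t}\mathbb E(N_s)_+=\mathcal O(t/L)$.

Now use $-f(k)N\le-f(0)N+f(0)N_+$ in (14) and sum. With $U_t=\sum_{s\le t}\mathbb EN_s$,
$$U_t\le\big(1-2L\delta f(0)\big)U_{t-1}+2L\delta t\big(-c_0+\mathcal O(1/L)\big).$$
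Fix $\theta$ so small that the first factor is nonnegative and the last is negative. Since $U_0=0$, induction gives $U_t\le0$. So $\mathbb E\langle\bar h,w_t\rangle=-\eta\theta U_t\ge0$ for all $t$, and $\mathbb E\ell(\bar w_T)\ge\theta^2$. ∎

### A.7 Lower Bound for Every Tuning: Proof of Theorem 4.1

**The first term of (2).** For $\tau\le\tau_0$, use Lemma A.4. For $\tau_0<\tau<\infty$, rescale by the constant $\kappa=\min\{1/14,\tau_0/\tau_1\}$. Then use (11) if $\gamma=1$ and Lemma A.3 otherwise. The error is at least $\kappa\sigma\,\mathbb P(\sigma|\zeta|>\tau/\kappa)\ge c\tau^{-\alpha}$.

**The second term of (2).** Let $\bar\tau=\min\{\tau,T^{1/\alpha}\}$ and $\omega=\bar\tau^{1-\alpha/2}/\sqrt T\le1$. We may assume that $\tau$ exceeds any given constant, since otherwise the first term suffices. Take $\ell(w)=\varepsilon|1+w^{(1)}|$ and $\xi_t=\zeta_te_1$, with $\varepsilon\le1$ chosen below. The iteration is then one-dimensional.

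By (1) and (3), $\bar w_T=-\sum_{t<T}a_t\hat g_t$ for deterministic $a_t\ge0$. Put $A=\sum_ta_t$ and $Z=\sum_ta_t\,\mathrm{clip}_\tau(\zeta_t)$.

Let $I=\{t<T:|\zeta_t|\ge\bar\tau\}$ and $\rho=\mathbb P(|\zeta|\ge\bar\tau)\asymp\bar\tau^{-\alpha}$, so that $\rho T\ge c$. Given the magnitudes $|\zeta_t|$, the signs are independent and uniform. Khintchine's inequality states that $\mathbb E|\sum_t\pm x_t|\ge\|x\|/\sqrt2$ for such signs. Applying it, then Cauchy–Schwarz, then Jensen's inequality,
$$\mathbb E|Z|\ge\frac{\bar\tau}{\sqrt2}\,\mathbb E\Big(\sum_{t\in I}a_t^2\Big)^{1/2}\ge\frac{\bar\tau}{\sqrt2}\sum_ta_t\,\rho\,\mathbb E\big[|I|^{-1/2}\,\big|\,t\in I\big]\ge\frac{\bar\tau A\rho}{\sqrt{2(1+\rho T)}}\ge c_1A\omega$$
for some $c_1=c_1(\alpha)\in(0,1]$. Since $Z$ is symmetric, $\mathbb E|1-Z|\ge\max\{1,\mathbb E|Z|\}$. By (3) and Lemma A.1(d), or because $r_t=0$ when $\tau=\infty$,
$$\mathbb E|1+\bar w_T|\ge\tfrac12+\tfrac12c_1A\omega-A(\varepsilon+C\tau^{-\alpha}).$$
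Choose $\varepsilon=c_1\omega/4$. If $C\tau^{-\alpha}\le\varepsilon$, the error is at least $\varepsilon/2$. Otherwise the first term of (2) already exceeds a constant multiple of $\omega$.

Finally, the first term of (2) is at least $T^{-\alpha/(\alpha+2)}$ when $\tau\le T^{1/(\alpha+2)}$, and the second is at least that large otherwise. Every instance used for $\gamma=1$ is i.i.d. ∎
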